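# Statistical Query Learning with Hidden-Partition Classification Noise: A Characterization for Closed Classes, with Applications to Decision Tree Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decatur's model of constant-partition classification noise (CPCN), each of a constant number of regions has its own rate of mislabelling. Decatur showed that every class learnable by statistical queries tolerates this noise if the partition is known, or is one of polynomially many candidates. We study partitions that are hidden in an exponentially large family. Our results cover all classes of targets and partitions on the Boolean cube that are *closed*, which roughly means that one may rename variables and add a clause. For these classes we determine exactly when distribution-free learning is possible with polynomially many statistical queries of inverse polynomial tolerance. The level sets of the expected label must be threshold functions of constant degree and polynomial weight.

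When this condition holds, greedy splitting by information gain or the Gini index learns in polynomial time with no correction for noise, provided that it tests short conjunctions and merges similar leaves. On closed classes, this one procedure therefore succeeds whenever any statistical query algorithm does. Assuming that sparse noisy parity equations are pseudorandom, and with one further closure property, we also show that constant degree is necessary for every polynomial time algorithm.

## 1 Introduction

This paper asks how much a learner in Valiant's PAC model [24] must know about the noise in its labels. In the classification noise model of Angluin and Laird [3], all examples are mislabelled at one rate. Kearns [18] showed that every class learnable by *statistical queries* (SQ) tolerates such noise. Decatur [10] extended this result to CPCN, in which the rate varies among a constant number of regions. Ralaivola, Denis and Magnan [22] later extended it to every class learnable with uniform noise.

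These algorithms need to know the regions. Decatur handles an unknown partition by trying each candidate, which is efficient when there are polynomially many. But labels might be less reliable whenever one of an unknown set of attributes is present, and this simple situation already has exponentially many candidates.

At the other extreme is Massart noise, in which each example has its own rate, at most $\eta$. Halfspaces can then be learned to noisy error $\eta+\varepsilon$ [11]. Learning them to arbitrary accuracy is hard for statistical queries [7, 12], and for all algorithms under a lattice assumption [13]. These lower bounds let the adversary shape the noise freely, so they do not say which prescribed families of regions can be tolerated. Some special families are known to be tractable, such as the probabilistic decision lists with decreasing probabilities of Kearns and Schapire [19].

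We give an exact answer, in the SQ model, for all *closed* classes of targets and partitions. Conjunctions, decision lists, halfspaces, and the partitions built from them all belong to such classes. Call the set of instances that have a given true label and lie in a given union of regions a *layer*. Our main result, stated in Section 3, is that the following are equivalent for closed classes:

- Some SQ algorithm learns with polynomially many queries of inverse polynomial tolerance.
- All layers are threshold functions of constant degree and polynomial weight.
- Greedy splitting and merging learns in polynomial time.

For example, a closed concept class tolerates regions defined by hidden clauses exactly when its own concepts have constant degree and polynomial weight. Thus low-weight halfspaces tolerate any constant number of hidden clauses, whereas general halfspaces do not tolerate one.

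The main contribution is the necessity of the condition, proved in Section 4. Large threshold weight is known to defeat algorithms that only measure correlations with the label; see Feldman [14] and Sherstov [23]. Chen, Koehler, Moitra and Yau [7] derived Massart lower bounds from correlational ones. Large weight alone does not defeat general SQ algorithms, which can learn from the distribution of the instances. We remove this source of information by adding a random codeword to the relevant attributes. A single clause detects that the codeword is nonzero, and the noise in its region makes those examples uninformative.

In Section 5 we turn to algorithms that see individual examples. Under a sparse parity assumption, and for classes also closed under a simple substitution, we prove that constant degree remains necessary. We do not prove that polynomial weight is necessary for such algorithms.

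Finally, Section 6 proves sufficiency. The algorithm is the branching program booster of Mansour and McAllester [20], in the regression form studied by Kalai [17] and by Globus-Harris et al. [16]. Our analysis follows theirs. Combined with Section 4, it shows that on closed classes no SQ algorithm learns more than this one does.

## 2 CPCN, SQ and Threshold Weight

Instances lie in $\{0,1\}^n$ with $n\ge2$, and labels lie in $\{-1,+1\}$. We identify $+1$ with true. A *term* is a conjunction of literals, viewed as a $\{0,1\}$-valued function. Its *width* is its number of literals, and the empty term is the constant $1$. A *clause* is a disjunction of literals. We write $\chi_T(x)=(-1)^{\sum_{j\in T}x_j}$.

A CPCN *source* consists of a target $f$, a distribution $D$, a partition $\Pi=\{\pi_i\}$ of $\{0,1\}^n\times\{-1,+1\}$, and rates $\eta_i\le 1/2-\gamma$. It draws $x$ from $D$ and finds the region $\pi_i$ containing $\langle x,f(x)\rangle$. It then returns $\langle x,y\rangle$, where $y=-f(x)$ with probability $\eta_i$ and $y=f(x)$ otherwise. We write
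$$p(x)=\mathrm E[y\mid x]=f(x)(1-2\eta_i).$$
The learner must output, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_D[h\ne f]\le\varepsilon$. It may use any representation for $h$. Our lower bounds hold for $\delta=1/2$.

An SQ algorithm does not see examples. It names a function $\phi(x,y)$ with values in $[-1,1]$, and receives its expectation *under the noisy source* to within a tolerance $\tau$. Decatur's algorithms have this form. An efficient SQ algorithm can be run from noisy examples by taking empirical averages.

For $A\subseteq\{0,1\}^n$, let $\sigma_A$ be $+1$ on $A$ and $-1$ elsewhere.

**Definition 1** *The* weight $W_k(A)$ *is the least value of $\sum_g|c_g|$ over all real combinations $S=\sum_g c_g\,g$ of terms of width at most $k$ such that $\sigma_A(x)S(x)\ge1$ for all $x$. It is infinite if there is no such $S$. The* threshold degree *of $A$ is the least $k$ for which $W_k(A)$ is finite.*

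The weight is at least $1$, is unchanged by complementing $A$, and does not increase with $k$. It is at most $2^n$ when $k\ge n$. The minimax theorem gives the standard dual formula
$$\frac1{W_k(A)}=\min_\mu\ \max_{g}\ \bigl|\mathrm E_\mu[\sigma_A\,g]\bigr|,\tag{1}$$
where $\mu$ ranges over distributions and $g$ over terms of width at most $k$.

## 3 Hidden-Partition Classification Noise

The number of regions in CPCN is a constant on which the exponent of the running time may depend. We record such constants as a *level* $t$. A *hierarchy of targets* is a sequence $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ of concept classes. A *hierarchy of partitions* is a sequence $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ of classes of partitions, with a bounded number of regions at each level. A single class is the special case in which all levels coincide.

**Definition 2** *An algorithm* learns level $t$ *if, given only $n,\varepsilon,\delta$ and $\gamma$, it learns from every source with $f\in\mathcal F_t$ and $\Pi\in\mathcal P_t$.*

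For a clause $c$, let $\Pi^c$ be the partition obtained from $\Pi$ by moving all labelled examples that satisfy $c$ into one new region.

**Definition 3** *The hierarchies are* closed *if the following hold.*

1. *Level 1 contains the constant targets and the one-region partitions.*
2. *Each level is closed under permuting variables and adding irrelevant ones.*
3. *For each $t$ there is a $t'$ with the following property. If $f\in\mathcal F_t$ does not depend on the variables of a clause $c$, then $f\vee c$ and $f\wedge\neg c$ are in $\mathcal F_{t'}$. If $\Pi\in\mathcal P_t$ does not depend on them, then $\Pi^c\in\mathcal P_{t'}$.*

A *layer* of level $t$ is a set
$$\Bigl\{x:\ f(x)=b\ \text{ and }\ \langle x,b\rangle\in\bigcup_{i\in I}\pi_i\Bigr\},$$
where $f\in\mathcal F_t$, $\Pi\in\mathcal P_t$, $b$ is a label, and $I$ is a set of regions. The layer is *positive* if $b=+1$.

**Theorem 1** *For closed hierarchies, the following are equivalent.*

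(a) *Each level is learned, when all rates lie in $\{0,\frac14,\frac13\}$, by an SQ algorithm whose number of queries and inverse tolerance are polynomial in $n$ and $1/\varepsilon$. Its computation time is unrestricted.*

(b) *For each level there is a constant $k$ such that all its layers $A\subseteq\{0,1\}^n$ satisfy $W_k(A)\le n^k$.*

(c) *Each level is learned, for all rates, by the split-and-merge algorithm of Section 6 with terms of some constant width. Its time, number of queries and inverse tolerance are polynomial in $n$, $1/\varepsilon$ and $1/\gamma$.*

Clearly (c) implies (a). Section 4 proves that (a) implies (b), and Section 6 proves that (b) implies (c). We first apply the theorem, using the following lemma.

**Lemma 2** *Fix $t$ clauses. Suppose that for each $b\in\{0,1\}^t$, on the instances where the clauses take the values $b$, the set $A$ agrees with a set $A_b$ satisfying $W_k(A_b)\le W$. Then $W_{k+t}(A)\le 2^{t+1}W(2^{t+2}nW)^t$.*

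**Proof:** Let $S_b$ represent $A_b$ with weight at most $W$, and let $N_i$ count the true literals of clause $i$. Put $M=2^{t+1}W$ and $U_b=\prod_{i:b_i=1}MN_i$.

Consider an instance with clause values $b^*$. Then $U_{b^*}\ge1$, and $0\le U_b\le U_{b^*}/M$ for every $b\neq b^*$. The summands $U_bS_b$ with $b\ne b^*$ therefore have total magnitude at most $U_{b^*}/2$. So $2\sum_bU_bS_b$ represents $A$. Each $N_i$ has weight at most $2n$, which gives the bound. □

Call an integer affine form *light* at level $t$ if its coefficients have total magnitude at most $n^t$. A *light halfspace* is a threshold of such a form. We consider three hierarchies of partitions. At level $t$, the region is determined by the true label together with:

- **Clauses:** the values of $t$ hidden clauses.
- **Cutoffs:** the position of one hidden light form among $t$ cutoffs.
- **Votes:** the values of $t$ hidden light halfspaces.

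Cutoffs generalize Decatur's example in which the rate depends on how many attributes are true. Here the attributes being counted are unknown.

These hierarchies are closed, as are the target hierarchies in Table 1. To add a clause to a light form, add $2n^t+1$ times its number of true literals. To add one to a decision list, put its literals first.

| Targets at level $t$ | Clauses | Cutoffs | Votes |
|---|---|---|---|
| Decision lists whose output changes at most $t$ times (including conjunctions) | yes | yes | no |
| Light halfspaces | yes | no | no |
| All decision lists, or all halfspaces | no | no | no |

Table 1: Whether every level has a polynomial SQ algorithm. Decision lists test single literals.

All these targets are SQ learnable without noise [6, 18]. By Decatur's theorem, every entry would be "yes" if the partition were known.

**Corollary 3** *A closed hierarchy of targets has polynomial SQ algorithms under Clauses if and only if each level has a constant $k$ with $W_k(\{f=+1\})\le n^k$ for all its targets. Moreover, the entries of Table 1 are correct.*

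**Proof:** The set $\{f=+1\}$ is a layer. Once the values of the hidden clauses are fixed, every layer agrees with this set, its complement, or the empty set. Theorem 1 and Lemma 2 give the first assertion.

A list with $t$ changes is a function of $t$ clauses. A union of intervals of a light form $\ell$ is represented by a signed product of at most $t$ factors $2\ell-2a+1$, one for each integer cutoff $a$ at which membership changes. Lemma 2 now gives the positive entries.

Each negative entry in the first two rows has, as a layer, the intersection of two majorities on disjoint variables. Its threshold degree is unbounded [21].

For the last row, Beigel [5] showed that for every fixed $k$, integer polynomials of degree $k$ that sign-represent the alternating decision list need coefficients of size $2^{\Omega(n)}$. If $W_k\le n^k$, then scaling and rounding would give integer coefficients of size $n^{O(k)}$. □

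## 4 SQ Lower Bounds from Threshold Weight

This section proves that (a) implies (b). Call a source on $J$ variables *$(\kappa,\rho)$-balanced* if its examples $\langle z,y\rangle$ satisfy
$$\bigl|\mathrm E[(y-\tfrac12)\chi_T(z)]\bigr|\le\rho\qquad\text{for all }|T|\le\kappa .$$
Its *negative mass* is $\Pr[f(z)=-1]$. We first turn a layer of large weight into a balanced source with substantial negative mass. We then hide the variables of that source.

**Lemma 4** *Let $A$ be a positive layer of $f$ and $\Pi$. Suppose that $|\mathrm E_\mu[\sigma_Ag]|\le\rho$ for all terms of width at most $\kappa$. Then some source with target $f$, partition $\Pi$ and rates in $\{0,\frac13\}$ is $(\kappa,2^{\kappa+1}\rho)$-balanced and has negative mass at least $\mu(f=-1)/9$.*

**Proof:** Give rate $0$ to the regions that define $A$, and rate $1/3$ to the others. Then $p=1$ on $A$ and $p\le1/3$ elsewhere. So $p-\frac12$ has sign $\sigma_A$ and magnitude in $[\frac16,\frac32]$. Let
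$$D(z)=\frac{\mu(z)}{Z\,|p(z)-\frac12|},$$
where the normalizing constant $Z$ lies in $[\frac23,6]$. Then $D\ge\mu/9$ and $(p-\frac12)D=\sigma_A\mu/Z$. Finally, each $\chi_T$ is a signed sum of $2^{|T|}$ terms. □

A complicated partition does no harm if the target is almost constant, so the negative mass needs a separate argument.

**Lemma 5** *Let the hierarchies be closed, and let $t_1\ge t$ be a level whose targets include all clauses and their negations. Fix $\kappa\ge6$. After possibly exchanging the names of the two labels, the following hold for sources of level $t_1$ with rates in $\{0,\frac13\}$.*

1. *If (b) fails at level $t$, there are $J\ge\max(\kappa,13)$, $0<\theta\le J^{-\kappa}$, and a $(\kappa,\theta^\kappa)$-balanced source on $J$ variables with negative mass at least $\theta/9$.*
2. *If the layers of level $t$ have unbounded threshold degree, there is a $(\kappa,0)$-balanced source on $J>\kappa$ variables with nonzero negative mass.*

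**Proof:** Definition 3 is symmetric in the labels, so we may assume that the layer $A$ chosen below is positive. Write $A=A^*\cap\{f=+1\}$, where $A^*=\{z:\langle z,+1\rangle\in\bigcup_{i\in I}\pi_i\}$.

For part 1, put $k=2\kappa(\kappa+1)(\kappa+2)$, and take a layer on $J$ variables with $W_k(A)>J^k$. Then $J>k$, since otherwise $W_k(A)\le2^J\le J^k$. Put $\theta_1=J^{-2\kappa}$ and $\theta_2=\theta_1^{\kappa+2}$. By Equation (1), there is a $\mu$ such that
$$|\mathrm E_\mu[\sigma_Ag]|\le J^{-k}=\theta_2^{\kappa+1}$$
for all terms of width at most $\kappa$. If $\mu(f=-1)\ge\theta_2$, apply Lemma 4 and take $\theta=\theta_2$. This suffices because $2^{\kappa+1}\theta\le1$.

Otherwise $A$ and $A^*$ differ on mass less than $\theta_2$. Hence
$$|\mathrm E_\mu[\sigma_{A^*}g]|\le3\theta_2\le\theta_1^{\kappa+1}$$
for the same terms. There are at most $(2J+1)^\kappa$ of them. By Carathéodory's theorem, we may keep all these expectations while reducing the support of $\mu$ to at most $(2J+1)^\kappa+1$ points.

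The empty term shows that at least a third of the mass lies outside $A^*$. So some $z^*\notin A^*$ has mass at least $1/(6(2J+1)^\kappa)\ge\theta_1$. Replace $f$ by the clause that is false only at $z^*$. Then $A^*$ is a positive layer of the new target, and Lemma 4 gives the claim with $\theta=\theta_1$.

For part 2, take $A$ with $W_\kappa(A)=\infty$, so that $J>\kappa$. Equation (1) gives a $\mu$ for which all the correlations vanish. If $\mu(f=-1)>0$, apply Lemma 4. Otherwise $A$ and $A^*$ agree on the support of $\mu$, which contains a point $z^*\notin A^*$. Replace $f$ as before. □

A balanced source may still be easy to learn, because its distribution can reveal the relevant variables. The next theorem removes this information at the cost of one clause.

**Theorem 6** *Suppose a source with target $f$ and partition $\Pi$ on $J\ge\max(\kappa,8)$ variables is $(\kappa,\rho)$-balanced and has negative mass at least $\theta>0$. Let $m\ge4J^4$ be an integer and let $\varepsilon=\theta J^{-3\kappa}/8$. Then there is a family of sources on $n\le J^2m$ variables with the following properties.*

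1. *Up to permuting variables and adding irrelevant ones, each has target $f\vee c$ and partition $\Pi^c$, where $c$ is a clause on new variables. The new region has rate $\frac14$, and the other rates are unchanged.*
2. *If an SQ algorithm learns every source in the family to accuracy $\varepsilon$ using $Q$ queries of tolerance $\tau$, then*
$$\frac Q\tau+\frac1\varepsilon\ \ge\ \frac1{4\rho+6(J^2/\sqrt m)^\kappa}.$$

**Proof:** We begin with a standard $\kappa$-wise uniform linear code (see [2]). Let $e$ be least with $2^e\ge J^2$. Since $J\ge\max(\kappa,8)$, we have $J+\kappa e\le J^2$. Evaluate the polynomials of degree less than $\kappa$ over $\mathbb F_{2^e}$ at $J+\kappa e$ distinct points, and apply a fixed nonzero linear map $\mathbb F_{2^e}\to\mathbb F_2$ to each value. This gives a binary linear code of dimension $d\le\kappa e$ in which any $\kappa$ coordinates of a random codeword are uniform.

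Keep $d$ coordinates that determine the codeword, and call them *guard* coordinates. Keep $J$ others, and discard the rest. The length is now $L=J+d\le J^2$. The zero codeword has probability $\beta=2^{-d}\ge J^{-3\kappa}$.

Draw $z_0$ from the distribution of the given source, draw an independent random codeword $\omega$, and put
$$w=(z,u)=(z_0,0)\oplus\omega,$$
where $u$ is the guard part. Let $c$ be the disjunction of the bits of $u$. Label $w$ using the target, partition and rates in property 1.

If $u\ne0$, the target is $+1$ and the expected label is $\frac12$. If $u=0$, then $\omega=0$, so $z=z_0$ and the label is that of the given source. Also, $w$ is $\kappa$-wise uniform whatever $z_0$ may be. Thus
$$\mathrm E[\chi_T(w)]=0\quad(1\le|T|\le\kappa),\qquad \bigl|\mathrm E[(y-\tfrac12)\chi_T(w)]\bigr|\le\rho\quad(|T|\le\kappa).\tag{2}$$

Now take $L$ blocks of $m$ variables each. For $a\in[m]^L$, source $a$ puts $w_j$ in position $a_j$ of block $j$, and fills all other positions with independent fair bits. Write $\mathrm E_a$ for expectation under this source. Write $\mathrm E_0$ for expectation when $x$ is uniform and $y$ is independent of $x$ with mean $\frac12$.

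Any query can be written as $\phi(x,y)=\phi_0(x)+(y-\frac12)\phi_1(x)$ with $|\phi_0|,|\phi_1|\le1$. Let $a(T)$ be the set of positions chosen by $a$ in the blocks of $T$. Expanding $\phi_0$ and $\phi_1$ in the Fourier basis gives
$$\mathrm E_a\phi-\mathrm E_0\phi=\sum_{T\ne\emptyset}\hat\phi_0(a(T))\,\mathrm E[\chi_T(w)]+\sum_T\hat\phi_1(a(T))\,\mathrm E[(y-\tfrac12)\chi_T(w)].$$

We bound this difference as in SQ lower bounds for planted constraint problems [15]. For uniform $a$, the set $a(T)$ is uniform over $m^{|T|}$ sets. By Parseval's identity and the Cauchy–Schwarz inequality, the average of $|\hat\phi_i(a(T))|$ is at most $m^{-|T|/2}$. Put $r=J^2/\sqrt m\le\frac12$. By Equation (2), the average over $a$ of $|\mathrm E_a\phi-\mathrm E_0\phi|$ is at most
$$\rho\sum_{j\le\kappa}r^j+3\sum_{j>\kappa}r^j\ \le\ 2\rho+3r^\kappa=:\Delta.\tag{3}$$

For a hypothesis $h$, consider the query
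$$\phi_h(x,y)=\tfrac12(y-\tfrac12)\,\mathbf 1[h(x)=-1].\tag{4}$$
We always have $\mathrm E_0\phi_h=0$. If $h$ is the target of source $a$, then $\mathrm E_a\phi_h\le-\beta\theta/4\le-2\varepsilon$. Hence $\mathrm E_a\phi_h\le-\varepsilon$ for every $h$ with error at most $\varepsilon$.

Let the oracle answer $\mathrm E_0\phi$ whenever that answer is within tolerance. Fix the learner's coins, and consider the run in which all answers have this form. Its queries and hypothesis do not depend on $a$. By Equation (3) and Markov's inequality, this run is invalid for at most a fraction $Q\Delta/\tau$ of the sources. Its hypothesis is accurate for at most a fraction $\Delta/\varepsilon$. Success probability $\frac12$ on every source therefore requires $\Delta(Q/\tau+1/\varepsilon)\ge\frac12$. □

**Proof that (a) implies (b):** Suppose (b) fails at level $t$. Take $t_1$ as in Lemma 5, and let $t_2$ be the level that Definition 3 provides for $t_1$. By (a), there is an integer $C\ge1$ and a learner for level $t_2$ with $Q\le(n/\varepsilon)^C$ and $1/\tau\le(n/\varepsilon)^C$.

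Put $\kappa=18C+1$, and take $J$, $\theta$ and the source from part 1 of Lemma 5. Apply Theorem 6 with negative mass $\theta/9$ and $m=4J^4\lceil1/\theta\rceil^2$. The resulting sources have level $t_2$ and rates in $\{0,\frac14,\frac13\}$. Since $\theta\le J^{-\kappa}$,
$$n\le16J^6\theta^{-2}\le\theta^{-4},\qquad \varepsilon=\theta J^{-3\kappa}/72\ge\theta^5 .$$
Thus $Q/\tau+1/\varepsilon\le2\theta^{-18C}$. But Theorem 6 gives $Q/\tau+1/\varepsilon\ge\theta^{-\kappa}/5$. This is a contradiction, because $\theta<1/10$. □

If the targets themselves violate the weight bound, we may use the one-region partition and $A=\{f=+1\}$. The first case in the proof of Lemma 5 then always applies. The hard sources have just two regions, a clause and its complement, with the known rates $\frac14$ and $0$.

## 5 Lower Bounds for Learning from Examples

We now show that the degree requirement in Theorem 1 is not special to statistical queries. We use the following form of the sparse parity assumption with inverse polynomial noise. Versions of it appear in [1, 4, 9].

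**Assumption 1** *For every constant $d$ there are constants $k\ge3$ and $\lambda>0$ for which the following holds. Choose $s\in\{0,1\}^N$ uniformly. An* equation *consists of independent uniform indices $i_1,\dots,i_k\in[N]$ and the bit $s_{i_1}\oplus\dots\oplus s_{i_k}$, flipped with probability $N^{-\lambda}$. No polynomial time algorithm distinguishes $N^d$ independent equations from equations with uniformly random bits, with advantage $\frac14$ for all large $N$.*

We also need one more closure property. Give each variable of a target or partition its own block of new variables, and replace it by the sum of a subset of that block. The hierarchies are *closed under look-ups* if, on instances with exactly one $1$ in each block, the result agrees with a member of a level that depends only on the original level.

All hierarchies in Table 1 have this property. On such instances, a literal becomes a clause and a light form remains light. The encoding by blocks follows Daniely and Vardi [8].

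**Theorem 7** *Let the hierarchies be closed, and closed under look-ups. Suppose that each level can be learned from examples in polynomial time, with polynomial time hypotheses, when all rates lie in $\{0,\frac14,\frac13\}$. Then, under Assumption 1, the layers of each level have bounded threshold degree.*

**Proof:** Suppose the degree is unbounded at level $t$. Take $t_1$ as in Lemma 5, and consider the level reached from $t_1$ by adding one clause and then applying look-ups. Let its learner run in time $(n/\varepsilon)^C$, for an integer $C\ge1$. Take $k$ and $\lambda$ from Assumption 1 with $d=C+2$, and put
$$R=\lceil(C+1)/\lambda\rceil,\qquad \kappa=k(2Rk^2+1)+k^2.$$
Part 2 of Lemma 5 gives a $(\kappa,0)$-balanced source on $J>\kappa$ variables, with target $f$, partition $\Pi$, distribution $D$ and nonzero negative mass. The function $\psi=(p-\frac12)D$ has no Fourier coefficients of degree at most $\kappa$.

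We use $L=J+2k^2RJ$ hidden bits $w=(z,u)$. Each of the $J$ bits of $z$ has $R$ guard groups of $2k^2$ bits in $u$. All these numbers are constants, while $N$ grows. We ignore exponentially small errors in sampling real probabilities.

Coordinate $j$ is published as a pair $(i_j,r_j)\in[N]\times\{0,1\}$, which stands for the hidden bit $w_j=s_{i_j}\oplus r_j$. The instance $x$ encodes each pair by a block of $2N$ variables containing one $1$. Thus $n=2NL$, and each $w_j$ is a look-up. We will generate noisy examples of $f(z)\vee c$, where $c$ is the disjunction of $u$, without knowing $s$.

*Imposing a parity.* Assume that we know $s_1$; we will try both values. Let $V$ be a set of coordinates already filled, and let $F$ be a set of empty coordinates with $|F|\ge k|V|+k^2$. For a bit $b$, the operation $\mathrm{Impose}(V,F,b)$ fills $F$ as follows.

For each $j\in V$, take an unused equation whose first index is $i_j$, and assign its other $k-1$ indices to coordinates of $F$. At least $k^2$ coordinates remain, so their number is a nonnegative integer combination of $k$ and $k-1$. Assign their indices using whole unused equations, and unused equations whose first index is $1$.

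Adding the bits of all these equations and cancelling $s_1$ gives a bit $q=e\oplus\bigoplus_{j\in V\cup F}s_{i_j}$, where $e$ is an independent error bit. At most $L$ equations were used. By adding further noise we arrange that $\Pr[e=1]$ is exactly $\nu=LN^{-\lambda}$, which is below $\frac14$ for large $N$. Finally, choose $(r_j)_{j\in F}$ uniformly subject to $\bigoplus_{j\in V\cup F}r_j=q\oplus b$.

With genuine equations, the new hidden bits are uniform subject to
$$\bigoplus_{j\in V\cup F}w_j=b\oplus e,$$
and the new indices are uniform and independent of them. With random equations, the new pairs are uniform and independent of everything chosen earlier, including $b$. Coordinates not filled by $\mathrm{Impose}$ will receive uniform pairs.

We will generate $O(N^C)$ examples, which use $O(N^C)$ equations. Reserve half of the $N^{C+2}$ equations for use as whole equations, and sort the rest by first index. With probability $1-o(1)$, each first index occurs at least $N^{C+1}/4$ times, so the supply never runs out.

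We mix two kinds of examples, which we first analyze for genuine equations.

*Main examples.* Draw $\langle z_0,y\rangle$ from the balanced source, and fill the coordinates of $z$ uniformly. For every $j$ and every guard group $G$ of $j$, call $\mathrm{Impose}(\{j\},G,(z_0)_j)$.

Given $z_0$ and $y$, the probability of $(z,u)$ has the form $K_u(z\oplus z_0)$, and $K_0(0)\ge2^{-L}$. Hence
$$\Psi(z,u):=\mathrm E\bigl[(y-\tfrac12)\mathbf 1[w=(z,u)]\bigr]=\sum_{z_0}\psi(z_0)K_u(z\oplus z_0)=\sum_{|T|>\kappa}\hat\Psi(u,T)\chi_T(z).\tag{5}$$
The last equality holds because convolution creates no new Fourier coefficients. The numbers $\hat\Psi(u,T)$ can be computed without $s$, and have magnitude at most $\frac32$.

If $u=0$ but $z\ne z_0$, then all $R$ calls for some $j$ were in error. This has probability at most $J\nu^R$. So main examples are labelled correctly when $u=0$, apart from this rare event. When $u\ne0$ their labels are biased, and the second kind of example cancels this bias.

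*Cancelling examples.* Choose a pair $(u^*,T)$ uniformly, where $u^*\ne0$, $T\subseteq[J]$ and $|T|>\kappa$. Let $H\le2^L$ be the number of such pairs.

By a fixed rule, choose a guard coordinate $j$ with $u^*_j=1$, and $R$ disjoint sets of $2k^2$ other guard coordinates on which $u^*$ is constant. They exist because $J\ge3$. Fill $j$ uniformly, and call $\mathrm{Impose}(\{j\},G,1)$ for each of these sets $G$. The vector $u^*$ satisfies all $R$ constraints, and the zero vector violates all of them.

Let $B$ be the set of $2Rk^2+1$ coordinates filled so far. Let $P_{u^*}$ be the distribution that $u$ would have if its other bits were uniform. Then $2^{-J}P_{u^*}(u^*)\ge2^{-L}$.

Next choose a uniform subset $U$ of the guard coordinates, and an independent label $y$ with mean $\frac12$. Choose a bit $b$ with
$$\mathrm E[(-1)^b\mid y,U,u^*,T]=\tfrac12(y-\tfrac12)\,\chi_U(u^*)\,a(u^*,T),$$
where $a(u^*,T)\in[-1,1]$ is specified below. Call $\mathrm{Impose}(U\cap B,\ T\cup(U\setminus B),\ b)$, which is permitted by our choice of $\kappa$. Fill the remaining coordinates uniformly.

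Given these choices, the probability of $(z,u)$ is
$$2^{-J}P_{u^*}(u)\bigl(1+(-1)^b(1-2\nu)\chi_T(z)\chi_U(u)\bigr).$$
We have $\mathrm E[(y-\frac12)^2]=\frac34$ and $\mathrm E_U[\chi_U(u^*)\chi_U(u)]=\mathbf 1[u=u^*]$. So for $u\ne0$, cancelling examples satisfy
$$\mathrm E\bigl[(y-\tfrac12)\mathbf 1[w=(z,u)]\bigr]=\Gamma(u)\sum_{|T|>\kappa}a(u,T)\chi_T(z),\tag{6}$$
where
$$\Gamma(u)=\frac{3(1-2\nu)2^{-J}P_u(u)}{8H}\ \ge\ \frac3{16}\,4^{-L}.$$
Put $\xi=4^{-L}/8$ and $a(u,T)=-\xi\hat\Psi(u,T)/\Gamma(u)$. Then $|a(u,T)|\le1$, and Equation (6) equals $-\xi\Psi(z,u)$. A cancelling example has $u=0$ with probability at most $\nu^R$.

*The mixture.* Generate a main example with probability $\xi/(1+\xi)$, and a cancelling example otherwise. By Equations (5) and (6), $\mathrm E[y\mid w]=\frac12$ whenever $u\ne0$.

Call an example *bad* if $u=0$ and either it is a cancelling example or $z\ne z_0$. This has probability $O(\nu^R)=O(N^{-C-1})$. So with probability $1-o(1)$, none of our examples is bad. Conditioning on not being bad leaves the label distribution unchanged where $u\ne0$, and makes $\mathrm E[y\mid w]=p(z)$ where $u=0$.

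The indices are independent of the hidden bits, the label and the bad event. The conditioned examples therefore come from a CPCN source with target $f\vee c$ and partition $\Pi^c$, both composed with look-ups, and with rate $\frac14$ in the new region. Its negative mass is at least the positive constant $\theta=\xi2^{-L-1}D(f=-1)$.

Run the learner with $\varepsilon=\theta/8$, stopping it or its hypothesis if they exceed their time bounds. Estimate the expectation of the query $\phi_h$ of Equation (4) from $N$ fresh examples. Do this for both values of $s_1$, and accept if either estimate is below $-\varepsilon/2$.

With genuine equations and the correct $s_1$, the expectation is at most $-\varepsilon+o(1)$ with probability at least $\frac12-o(1)$. With random equations, $x$ is independent of $y$, and $y$ has mean $\frac12$ in both kinds of example. The expectation is then $0$ for every $h$. The test has advantage at least $\frac12-o(1)$, contradicting Assumption 1. □

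In particular, under Assumption 1 the negative entries in the first two rows of Table 1 hold for all polynomial time algorithms. Theorem 7 does not cover classes that have bounded degree but superpolynomial weight.

## 6 Noisy Decision Tree Induction

Decatur observed that noise can change the split chosen by information gain. He proposed to correct the statistics first, which requires knowing or guessing the partition. We show that under condition (b), the uncorrected criterion succeeds if the tree may test short terms and merge leaves.

Write an impurity as a function $\Phi:[-1,1]\to[0,1]$ of the mean label $v$. We require that
$$\Phi(v)+v^2/2\ \text{ is concave},\qquad |\Phi(v)-\Phi(v')|\le2\sqrt{|v-v'|}.\tag{7}$$
Both the Gini index $1-v^2$ and the binary entropy $H_2(\frac{1+v}2)$ qualify. For the entropy, the second condition follows from $|H_2(a)-H_2(b)|\le H_2(|a-b|)\le2\sqrt{|a-b|}$.

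A set of instances with probability $m$ and mean noisy label $v$ has impurity $m\Phi(v)$. The impurity of a collection of disjoint sets is the sum of their impurities. To estimate $m$ and $v$, we query the probability of the set together with each label, and replace negative answers by zero. A mean is taken to be zero when the corresponding mass is zero.

The *split-and-merge algorithm* has parameters $k$ and $W\geq1$. Put
$$\alpha=\gamma\varepsilon/W,\qquad K=\lceil512/\alpha^4\rceil,\qquad \tau=\bigl(\alpha^2/(192K)\bigr)^2 .$$
All queries have tolerance $\tau$. Start with a single leaf, and repeat the following steps.

1. For each leaf, find the term of width at most $k$ whose split has the least estimated impurity.
2. If these splits together reduce the estimated impurity by less than $\alpha^2$, stop. Label each current leaf by the sign of its estimated mean.
3. Otherwise perform the splits. Divide $[-1,1]$ into $K$ equal intervals, and merge the new leaves whose estimated means lie in the same interval.

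The hypothesis is a branching program with at most $K$ nodes at each depth.

**Theorem 8** *Let $\Phi$ satisfy (7). Suppose that all rates are at most $\frac12-\gamma$, and that every layer $A$ of $f$ and $\Pi$ has $W_k(A)\le W$. Then, under every distribution, the algorithm stops within $2/\alpha^2+1$ rounds and has error at most $\varepsilon$ with respect to $f$. Its running time is polynomial in $(2n+1)^k$, $W$, $1/\varepsilon$ and $1/\gamma$.*

**Proof:** We first bound the estimation error. The estimates $\hat m,\hat v$ for a set satisfy $|m-\hat m|\le2\tau$ and $m|v-\hat v|\le4\tau$. By (7), its estimated impurity is within $6\sqrt\tau$ of the true value. For up to $2K$ sets, the total error is at most $12K\sqrt\tau=\alpha^2/16$. The same bound holds after merging, if a merged leaf is estimated by adding the query answers of its parts.

Merging moves each estimated mean by at most $2/K$, and the total estimated mass is at most $2$. So merging raises the estimated impurity by at most $4\sqrt{2/K}\le\alpha^2/4$. Each completed round therefore lowers the true impurity by at least $\alpha^2-\alpha^2/4-\alpha^2/8\ge\alpha^2/2$. Since the impurity lies in $[0,1]$, this bounds the number of rounds.

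Now consider a final leaf $\Lambda$ with mean $v$, and put $e_\Lambda=\mathrm E[\,|p-v|\mid\Lambda]$. The set $\{p>v\}$ is a layer if $v\ge0$, and the complement of a layer if $v<0$. Let $S$ represent it with weight at most $W$. Then $(p-v)S\ge|p-v|$ everywhere. Hence some term $g$ of width at most $k$ satisfies
$$|\mathrm{Cov}(y,g\mid\Lambda)|=\bigl|\mathrm E[(p-v)g\mid\Lambda]\bigr|\ge e_\Lambda/W.$$

Splitting on $g$ produces two conditional means whose variance is at least $4\,\mathrm{Cov}(y,g\mid\Lambda)^2$. By the concavity in (7), this split lowers the impurity by at least $2\Pr[\Lambda]e_\Lambda^2/W^2$. Put $\bar e=\sum_\Lambda\Pr[\Lambda]e_\Lambda$. By Jensen's inequality, the best splits together gain at least $2\bar e^2/W^2$. Since the algorithm stopped,
$$2\bar e^2/W^2\le\alpha^2+\alpha^2/8,$$
and so $\bar e\le\alpha W=\gamma\varepsilon$.

If $h(x)\ne f(x)$, then $p(x)$ differs from the estimated mean of its leaf by at least $|p(x)|\ge2\gamma$. Therefore
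$$2\gamma\Pr[h\ne f]\le\bar e+4K\tau\le2\gamma\varepsilon .$$
Each round makes $O(K(2n+1)^k)$ efficiently computable queries, which gives the time bound. □

Taking $W=n^k$ shows that (b) implies (c). This completes the proof of Theorem 1.
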